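\documentclass[draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\Emax}{E_{\max}}
\newcommand{\Esub}{E_{\rm sub}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{The Price of Metricity for\\ Information Distance in Multiples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For pairs of strings, information distance is both a metric and the least
admissible distance. We show that for multiples (finite lists, with
repetitions allowed) these properties conflict, and we determine by how much.
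Admissible means upper semicomputable and subject to a Kraft-type density
condition. Metric means that Vit\'anyi's triangle inequality for lists holds
up to a term logarithmic in the total length. Contrary to a published theorem,
the information distance of lists violates this inequality by a term linear in
the number of elements. No other distance can take its place: no admissible
metric is least among the admissible metrics, even up to a constant factor
smaller than $3/2$. We construct one that is least up to the factor $3/2$ and a
logarithmic additive term. The construction rests on a new counting inequality
for Clebsch--Gordan products.
\end{abstract}

\section{Introduction}\label{sect.intro}

To compare objects without first selecting features, one wants a distance that
detects whatever similarity any other effective distance detects. For two
strings, the information distance $\max\{K(x|y),K(y|x)\}$ of \cite{BGLVZ98}
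serves this purpose. Here $K$ is prefix Kolmogorov complexity. Up to additive
constants this distance obeys the triangle inequality, and it is least among
the upper semicomputable distances that satisfy a density condition. The
admissible metrics thus have a least member, and one may speak of {\em the}
information metric. This is the starting point of clustering by compression
\cite{Li04,CV05}.

When a collection of documents or measurements is to be judged as a whole, one
would like a least metric on lists of strings. We show that none exists, and
we find the best factor by which a single metric can approach all the others.

\subsection{Related Work}\label{sect.relwork}

The information distance of a list $X$ was introduced in \cite{Long08}. Up to
logarithmic terms it equals
\begin{equation}\label{eq.emax}
\Emax(X)=\max_{x\in X}K(X|x),
\end{equation}
which we take as the definition. Its theory is due to Vit\'anyi \cite{Vi11}.
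Lists are kept sorted, and $XY$ is the list obtained by merging $X$ and $Y$,
repetitions included. A list is {\em constant} if all its elements are equal.
Theorem 5.2 of \cite{Vi11} (universality) says that $\Emax$ is least, up to an
additive constant, among the upper semicomputable $d$ that satisfy the
{\em density condition}
\begin{equation}\label{eq.density}
\sum_{X:\;x\in X,\;X\text{ nonconstant}}2^{-d(X)}\le 1
\qquad\text{for every string }x.
\end{equation}
Theorem 4.1 of \cite{Vi11} (metricity) says that $d=\Emax$ satisfies the
{\em triangle inequality}
\begin{equation}\label{eq.triangle}
d(XY)\le d(XZ)+d(ZY)
\end{equation}
for all nonempty $X,Y,Z$, up to a term logarithmic in the complexities
involved. It is restated in \cite{Vi17} and used in \cite{CV15} to normalize
the distance. Later work on lists sharpened the relation between
\eqref{eq.emax} and the length of a single program that computes $X$ from each
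of its elements \cite{Vi17,Ba20}.

The closest negative result known to us is Proposition 2.5 of \cite{Ba20},
whose proof is credited there to M.~Andreev. It concerns pairs, the weaker
density condition that belongs to plain complexity, and the exact triangle
inequality. In that setting there is no least metric up to an additive
constant, but the obstruction vanishes when logarithmic errors are allowed.
For sets, with union in place of merging, \eqref{eq.triangle} is the main
axiom of the diversities of Bryant and Tupper \cite{BT12}. We treat lists only.

\subsection{Results}

Let $\|X\|$ be the total length of $X$. We call a distance a {\em metric} if it
satisfies \eqref{eq.triangle} up to $O(\log\|XYZ\|)$, and {\em admissible} if it
is upper semicomputable and satisfies \eqref{eq.density}.

The metricity theorem of \cite{Vi11} is correct for lists with a bounded number
of elements, but false in general. When $XZ$ and $ZY$ have $m$ elements, the
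worst violation of \eqref{eq.triangle} by $\Emax$ is $m\pm O(1)$, for every
power of two $m\ge4$ (Theorem~\ref{theo.fail}). The universality theorem is
unaffected. So one has to ask how much universality a metric can retain. Our
main result is the following exact answer.
\begin{itemize}
\item There is an admissible metric $\Delta$ such that
$\Delta(X)\le\frac32D(X)+O(\log\|X\|)$ for every admissible metric $D$ and
every list $X$ (Theorem~\ref{theo.upper}).
\item No metric that satisfies the density condition has this property with a
constant smaller than $\frac32$. This holds without any computability
assumption on the metric, and already against two fixed computable competitors
$D$. It persists if both logarithmic errors are relaxed to the power
$1-\varepsilon$ of the total length (Theorem~\ref{theo.lower}).
\end{itemize}
On lists with boundedly many elements, $\Delta$ agrees with $\Emax$ up to a
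logarithmic term (Corollary~\ref{cor.repair}). Factors below
$\log9/\log6>1.22$ remain impossible if the comparison with $D$ is demanded
only on lists without repetitions (Theorem~\ref{theo.sets}).

The proofs start from an observation: the lists $XY$ that
\eqref{eq.triangle} derives from given $XZ$ and $ZY$ are described, string by
string, by the Clebsch--Gordan rule for $SU(2)$. The density condition limits
the growth of the resulting product $\otimes$. We prove that finite families of
lists satisfy
\begin{equation}\label{eq.main}
\bigl(\#(\F_1\otimes\cdots\otimes\F_t)\bigr)^2\le
\prod_{i=1}^t\#\F_i\cdot\#(\F_i\otimes\F_i)
\end{equation}
(Corollary~\ref{cor.count}). If $\#\F_i\le2^{r_i}$ and
$\#(\F_i\otimes\F_i)\le2^{2r_i}$, then the product has at most
$2^{\frac32\sum r_i}$ members. This is the source of the constant. The
inequality is in the spirit of the Pl\"unnecke--Ruzsa inequalities for sumsets
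\cite{TV06}; growth of tensor products under a different measure of size is
studied in \cite{LST21}. From the literature we borrow the Clebsch--Gordan
rule \cite{FH91} and the technique of coordinate compression \cite{BL96}.

\section{Preliminaries}\label{sect.prel}

{\bf Kolmogorov complexity:} Strings are finite and binary, $|x|$ is the length
of $x$, and logarithms have base 2. The few facts about $K$ that we need are
collected in Section~\ref{sect.kolm}.

{\bf Lists:} A sorted list $X$ is determined by the multiplicities
$X(x)\in\N=\{0,1,\ldots\}$ of the strings, and we identify it with this
function. Thus $XY=X+Y$. We write $Y\le X$ if $Y(x)\le X(x)$ for all $x$, and
then call $Y$ a {\em sublist} of $X$; it may be empty. The list of $j$ copies of
$x$ is $x^j$, and $X\bmod2$ is the function $x\mapsto X(x)\bmod 2$. The number
of elements is $|X|=\sum_xX(x)$, and the total length is
$\|X\|=\sum_xX(x)(|x|+2)$. The cardinality of a set $\F$ is $\#\F$.

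{\bf Distances:}
\begin{definition}\label{def.metric}
A {\em distance} is a function $d$ from nonempty lists to nonnegative reals that
vanishes exactly on the constant lists. It is a {\em metric} if there is a
constant $c$ such that
\[
d(XY)\le d(XZ)+d(ZY)+c\log\|XYZ\|
\]
for all nonempty $X,Y,Z$. It is {\em admissible} if it is upper semicomputable
and satisfies \eqref{eq.density}.
\end{definition}
Symmetry is automatic. Asking only for $d(X)=O(\log\|X\|)$ on constant lists
would change nothing, since such values can be reset to zero. The error term is
at least as generous as the $O(\log\max\{K(X),K(Y),K(Z)\})$ of \cite{Vi11}.
Some such relaxation is necessary. With the latter error, $X=x^j$, $Z=x$ and
$Y=y\ne x$ give $d(x^jy)=O(\log\log j)$ for fixed $x,y$, which contradicts
\eqref{eq.density}.

\section{Metricity}\label{sect.metricity}

Let $S_n$ be the list containing every string of length $n$ once.

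\begin{theorem}\label{theo.fail}
For nonempty $X,Y,Z$ and $m=\max\{|XZ|,|ZY|\}$,
\[
\Emax(XY)\le\Emax(XZ)+\Emax(ZY)+m+O(1).
\]
For every $m=2^n\ge4$ there are nonempty $X,Y,Z$ with $XZ=ZY=S_n$ such that
$\Emax(XZ)=\Emax(ZY)=O(1)$ and $\Emax(XY)\ge m-2$.
\end{theorem}
\begin{proof}
Let $x\in X$; the case $x\in Y$ is symmetric. From $x$ compute $XZ$. Read $|XZ|$
bits that mark the sublist $Z$. From the first element of $Z$ compute $ZY$.
Now both $X$ and $Y$ are known. This proves the inequality.

Every element of $S_n$ determines $n$, so $\Emax(S_n)=O(1)$. There are
$2^{m-1}-2\ge2^{m-2}$ nonconstant proper sublists $A$ of $S_n$ that contain
$0^n$ (the string of $n$ zeros). By the Kraft inequality, one of them has
$K(AA|0^n)\ge m-2$. Take $X=Y=A$ and $Z=S_n-A$.
\end{proof}

In this example $\log\|XYZ\|=O(\log m)$, so $\Emax$ is not a metric in our sense
or in that of \cite{Vi11}. The proof in \cite{Vi11} uses
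$K(XY|x)\le K(XYZ|x)$, but a merged list does not record which of its elements
came from $Z$. Counting the same lists $AA$ with \eqref{eq.density} in place of
the Kraft inequality gives:

\begin{corollary}\label{cor.half}
Every metric $d$ that satisfies \eqref{eq.density} has
$d(S_n)\ge m/2-O(\log m)$, where $m=2^n$.
\end{corollary}

\section{Products of Lists}\label{sect.products}

In this section lists may be empty. For $a,b\in\N$ and lists $A,B$ define
\[
a\otimes b=\{a+b-2z:0\le z\le\min\{a,b\}\},\qquad
A\otimes B=\{A+B-2Z:Z\le A,\;Z\le B\}.
\]
Thus $W\in A\otimes B$ iff $W(x)\in A(x)\otimes B(x)$ for all $x$, and
$XY\in XZ\otimes ZY$. The product extends to sets of numbers and to families
of lists by taking unions. By the Clebsch--Gordan rule
\cite[Lecture 11]{FH91}, $a\otimes b$ is the set of highest weights of the
irreducible constituents of the tensor product of the $SU(2)$-representations
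with highest weights $a$ and $b$. Hence $\otimes$ is commutative and
associative.

Let $\T$ be a finite set of $t$-tuples of lists. Its {\em product} $P(\T)$ is
the union of the sets $X_1\otimes\cdots\otimes X_t$ over
$(X_1,\ldots,X_t)\in\T$. Its {\em shadow} is
\[
\partial\T=\bigl\{(X_i\bmod2,\;Y_i)_{i=1}^t:
(X_1,\ldots,X_t)\in\T,\;Y_i\le X_i\text{ for all }i\bigr\}.
\]
A family of lists is treated as the case $t=1$.

\begin{theorem}\label{theo.count}
$(\#P(\T))^2\le\#\T\cdot\#\partial\T$.
\end{theorem}
\begin{proof}
We first consider a single string. For $a\in\N^t$ let $s(a)=\sum_ia_i$ and
$k(a)=\#(a_1\otimes\cdots\otimes a_t)$. By induction on $t$,
\begin{equation}\label{eq.run}
a_1\otimes\cdots\otimes a_t=\{s(a)-2j:0\le j<k(a)\}.
\end{equation}
Indeed, each $b\otimes a_t$ descends in steps of 2 from $b+a_t$, and as $b$ runs
through the product of the first $t-1$ factors these starting points descend in
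steps of 2 from $s(a)$.

\begin{claim}\label{claim.level}
If $0\le j<k(a)$ and $j\le v\le s(a)-j$, then at least $j+1$ vectors
$y\in\N^t$ satisfy $y\le a$ and $s(y)=v$.
\end{claim}
\begin{proof}
Write $[b]=1+u+\cdots+u^b$. The number of these vectors is the coefficient of
$u^v$ in $\prod_i[a_i]$. Iterating the identity
$[b][c]=\sum_{z=0}^{\min\{b,c\}}u^z[b+c-2z]$ and using \eqref{eq.run}, we get
\[
\prod_i[a_i]=\sum_{h=0}^{k(a)-1}\mu_h\,(u^h+u^{h+1}+\cdots+u^{s(a)-h})
\]
with integers $\mu_h\ge1$. Each of the terms $h=0,\ldots,j$ contains $u^v$.
\end{proof}

Put $g(a,w)=k(a)$ if $w\in a_1\otimes\cdots\otimes a_t$, and $g(a,w)=0$
otherwise. A maximum over the empty set is 0.

\begin{claim}\label{claim.one}
If $L\subseteq\N^t$ is finite and downward closed and $\sigma\in\{0,1\}$, then
\[
\sum_{w\in\N:\;w\bmod2=\sigma}\;\max_{a\in L}g(a,w)\le\#L.
\]
\end{claim}
\begin{proof}
Assume $L\ne\emptyset$. Let $\kappa=\max_{a\in L}k(a)$, and for $0\le j<\kappa$
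let $s_j=\max\{s(a):a\in L,\;k(a)>j\}$. Applying \eqref{eq.run} to a vector with
$k(a)=\kappa$ shows that $s_j\ge2(\kappa-1)$. If the term of $w$ exceeds $j$,
then $w\le s_j$, and at most $s_j/2+1$ such $w$ have parity $\sigma$. Since
$\sum_{j<\kappa}2j=\kappa(\kappa-1)$, the sum is at most
\[
\sum_{j<\kappa}\Bigl(\frac{s_j}2+1\Bigr)
\le\sum_{j<\kappa}\bigl(s_j-(\kappa-1)+1\bigr)
=\sum_{j<\kappa}(s_j-2j+1).
\]
The last expression counts the pairs $(j,v)$ with $0\le j<\kappa$ and
$j\le v\le s_j-j$. Fix a $v$ that occurs, and take the largest $j$ paired with
it. Then $v$ occurs in at most $j+1$ pairs. By Claim~\ref{claim.level}, applied
to a vector that attains $s_j$, the set $L$ has at least $j+1$ members with sum
$v$. Summing over $v$ proves the claim.
\end{proof}

Now let $V$ be a finite set of strings, and consider lists of strings from $V$.
For a tuple $\mathbf X=(X_1,\ldots,X_t)$ put
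$\mathbf X(x)=(X_1(x),\ldots,X_t(x))$ and
\[
G(\mathbf X,W)=\prod_{x\in V}g(\mathbf X(x),W(x)).
\]
This equals $\#(X_1\otimes\cdots\otimes X_t)$ if $W$ belongs to that product,
and 0 otherwise.

\begin{claim}\label{claim.many}
If $L$ is a finite set of $t$-tuples closed under passing to sublists, and
$\sigma\in\{0,1\}^V$, then
\[
\sum_{W:\;W\bmod2=\sigma}\;\max_{\mathbf X\in L}G(\mathbf X,W)\le\#L.
\]
\end{claim}
\begin{proof}
We use induction on $\#V$. For empty $V$ the two sides are equal. Otherwise fix
$x\in V$. For $a\in\N^t$ let $L_a$ consist of the restrictions to
$V\setminus\{x\}$ of the tuples $\mathbf X\in L$ with $\mathbf X(x)=a$. Each
$L_a$ is closed under passing to sublists, and $L_a$ shrinks as $a$ grows.

Fix the restriction $W'$ of $W$ to $V\setminus\{x\}$, and put
$f_{W'}(a)=\max_{\mathbf X'\in L_a}G(\mathbf X',W')$. For each integer $h\ge1$
the set $\{a:f_{W'}(a)\ge h\}$ is finite and downward closed. Let $w$ range over
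the numbers of parity $\sigma(x)$. By Claim~\ref{claim.one}, the terms with
restriction $W'$ contribute
\[
\sum_w\max_a g(a,w)f_{W'}(a)
\le\sum_{h\ge1}\sum_w\;\max_{a:\,f_{W'}(a)\ge h}g(a,w)
\le\sum_{h\ge1}\#\{a:f_{W'}(a)\ge h\}
=\sum_af_{W'}(a).
\]
Sum over $W'$. By the induction hypothesis the result is at most
$\sum_a\#L_a=\#L$.
\end{proof}

Suppose first that all tuples in $\T$ have the same parities
$(X_i\bmod2)_{i=1}^t$. Then all $W\in P(\T)$ have the same parity, and
$\#\partial\T=\#L$, where $L$ is the closure of $\T$ under passing to sublists.
For $W\in P(\T)$ put $\gamma(W)=\max_{\mathbf X\in\T}G(\mathbf X,W)$.
Claim~\ref{claim.many} gives $\sum_W\gamma(W)\le\#\partial\T$. Also
$\sum_W1/\gamma(W)\le\#\T$, because the lists in the product of any one tuple
contribute at most 1. The Cauchy--Schwarz inequality gives the theorem in this
case.

In general, partition $\T$ into classes $\T_\pi$ according to the parities.
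Their shadows are disjoint, so
\[
\#P(\T)\le\sum_\pi\sqrt{\#\T_\pi\cdot\#\partial\T_\pi}
\le\sqrt{\#\T\cdot\#\partial\T}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.shadow}
Every finite family $\F$ of lists satisfies $\#\partial\F\le\#(\F\otimes\F)$.
\end{lemma}
\begin{proof}
Take finitely many boxes $\prod_{x\in V}I_x$, with finite sides
$I_x\subseteq\N$. Fix $x$, and in every box replace $I_x$ by
$\{0,\ldots,\#I_x-1\}$. This does not increase the size of the union. Indeed, a
line in direction $x$ meets the same boxes before and after. The union has at
least as many points on the line as the longest of their sides before the
replacement, and exactly that many after it.

The members of $\F\otimes\F$ with parity $\sigma$ form the union of the boxes
$A\otimes B$ with $A,B\in\F$ and $(A+B)\bmod2=\sigma$. Making the replacement in
every direction turns $A\otimes B$ into $\{Y:Y\le A,\;Y\le B\}$. Hence
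\[
\#(\F\otimes\F)\ge
\#\{((A+B)\bmod2,\;Y):A,B\in\F,\;Y\le A,\;Y\le B\}.
\]
For each sublist $Y$ of a member of $\F$, fix a member $B_Y\ge Y$. The map
$(A\bmod2,Y)\mapsto((A+B_Y)\bmod2,Y)$ is an injection from $\partial\F$ into the
set on the right.
\end{proof}

Taking $\T=\F_1\times\cdots\times\F_t$, we obtain:

\begin{corollary}\label{cor.count}
Inequality \eqref{eq.main} holds for all finite families $\F_1,\ldots,\F_t$.
\end{corollary}

\section{Universality}\label{sect.universality}

\begin{theorem}\label{theo.upper}
There is an admissible metric $\Delta$ such that every admissible metric $D$
satisfies
\[
\Delta(X)\le\tfrac32D(X)+O(\log\|X\|)
\]
for all nonempty lists $X$. The constant in the error term depends only on $D$.
\end{theorem}
\begin{proof}
Define the upper semicomputable function
\[
\Esub(X)=\max\{K(X\bmod2,\,Y\mid x):x\in X,\;Y\le X\}.
\]
A list with $s$ distinct strings has at least $2^s$ sublists. So $\Esub(X)$ is at
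least the number of distinct strings in $X$. Both $\Emax(X)$ and $\Esub(X)$ are
$O(\|X\|)$, and on constant lists both are $O(\log\|X\|)$.

\begin{claim}\label{claim.below}
Every admissible metric $D$ satisfies
\[
\Emax(X)\le D(X)+O(\log\|X\|),\qquad\Esub(X)\le2D(X)+O(\log\|X\|).
\]
\end{claim}
\begin{proof}
We may assume that $X$ is nonconstant. Let $x\in X$, $N=\|X\|$ and
$b=\lfloor D(X)\rfloor+1$. We may also assume $b=O(N)$, since otherwise both
bounds are trivial. Let $\F$ be the family of nonconstant lists $A$ with
$x\in A$, $\|A\|\le N$ and $D(A)<b$. It contains $X$ and can be enumerated from
$x,N,b$. By \eqref{eq.density}, $\#\F\le2^b$. This gives the first bound.

For $A\in\F$, apply the triangle inequality to the lists $x^3$ and $A-x$, with
middle list $x$. Since $D(x^4)=0$, this gives $D(Ax^2)\le b+O(\log N)$. Now let
$W=A+B-2Z\in A\otimes B$ with $A,B\in\F$. Apply the triangle inequality to the
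nonempty lists $(A-Z)x$ and $(B-Z)x$, with middle list $Zx$:
\[
D(Wx^2)\le D(Ax^2)+D(Bx^2)+O(\log N)\le2b+O(\log N).
\]
All the lists $Wx^2$ contain $x$, and only $O(N)$ of them are constant. By
\eqref{eq.density} and Lemma~\ref{lem.shadow},
\[
\#\partial\F\le\#(\F\otimes\F)\le2^{2b}N^{O(1)}.
\]
The set $\partial\F$ can be enumerated from $x,N,b$, and it contains
$(X\bmod2,Y)$ for every $Y\le X$. This gives the second bound.
\end{proof}

It now suffices to construct an admissible metric that exceeds
$(\Emax+\Esub)/2$ by at most a logarithmic term. Put
$r(X)=\Emax(X)+\Esub(X)+2$. A {\em derivation} of a list $W$ is a tree with
vertices $1,\ldots,t$, together with nonempty lists $X_1,\ldots,X_t$, such that
\begin{itemize}
\item lists at adjacent vertices have a string in common, and
\item $W\in X_1\otimes\cdots\otimes X_t$.
\end{itemize}
With $r_i=r(X_i)$, and $\deg i$ the degree of vertex $i$, its {\em cost} is
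\[
\sum_{i=1}^t\Bigl(\frac{r_i}2+(2\deg i+5)\log r_i\Bigr).
\]
Let $\Delta_0(W)$ be the least cost of a derivation of $W$. The minimum exists,
since only finitely many values of the cost lie below any bound. Let
$\Delta(W)=0$ for constant $W$, and $\Delta(W)=\Delta_0(W)$ otherwise. The cost
is increasing in every $r_i$, so $\Delta$ is upper semicomputable. The
one-vertex derivation gives
\begin{equation}\label{eq.onevertex}
\Delta_0(X)\le\tfrac12\bigl(\Emax(X)+\Esub(X)\bigr)+O(\log\|X\|).
\end{equation}
With Claim~\ref{claim.below}, this is the inequality of the theorem. It remains
to verify metricity and density.

\begin{claim}
$\Delta$ is a metric.
\end{claim}
\begin{proof}
Take cheapest derivations of $XZ$ and $ZY$, and a string $z\in Z$. In each
derivation some vertex carries a list containing $z$. Join these two vertices,
say $i$ and $j$, by an edge. Since $XY\in XZ\otimes ZY$, the result is a
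derivation of $XY$. The new edge adds $2\log r_i+2\log r_j$ to the cost. This is
$O(\log\|XYZ\|)$, because $r_i\le2\Delta_0(XZ)=O(\|XZ\|)$, and likewise for
$r_j$. Finally, \eqref{eq.onevertex} shows that
$0\le\Delta_0(W)-\Delta(W)=O(\log\|W\|)$ for every $W$.
\end{proof}

\begin{claim}
$\Delta$ satisfies the density condition.
\end{claim}
\begin{proof}
Fix $x$. Every derivation of a list containing $x$ has a vertex whose list
contains $x$. Take such a vertex as the root, order the children of every
vertex, and number the vertices in preorder. The {\em type} $\tau$ of the
derivation is this ordered rooted tree, with vertex $i$ labeled by
$e_i=\Emax(X_i)$ and $h_i=\Esub(X_i)$. The type determines the cost.

Fix $\tau$, and let $c_i$ be the number of children of $i$. Let $\T_\tau$ be the
set of tuples $(X_1,\ldots,X_t)$ that have these labels, have $x\in X_1$, and
have a common string along every edge. For each such tuple set $z_1=x$, and for
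$j>1$ choose a string $z_j$ common to $X_j$ and the list at the parent of $j$.

We count the tuples by going through the vertices in order. Given $z_i$, there
are at most $2^{e_i}$ choices of $X_i$. Given $X_i$, there are at most $r_i$
choices of $z_j$ for each child $j$. Hence
\[
\#\T_\tau\le\prod_i2^{e_i}r_i^{c_i}.
\]

Next take a member $(\pi_i,Y_i)_{i=1}^t$ of $\partial\T_\tau$, and a tuple from
which it arises. Form $Y_i'$ from $Y_i$ by adding one copy of each string that
is absent from $Y_i$ and equals $z_j$ for some child $j$ of $i$. Then
$Y_i'\le X_i$, so $K(\pi_i,Y_i'\mid z_i)\le h_i$. Given $z_i$, there are
therefore at most $2^{h_i}$ choices of $(\pi_i,Y_i')$. For each child $j$ we
specify $z_j$ among the at most $r_i$ distinct strings of $Y_i'$, and use one
bit to say whether it was absent from $Y_i$. These data determine $Y_i$ and the
strings $z_j$ needed at the children. Hence
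\[
\#\partial\T_\tau\le\prod_i2^{h_i}(2r_i)^{c_i}.
\]
Since $r_i\ge2$ and $c_i\le\deg i$, Theorem~\ref{theo.count} gives
\[
\#P(\T_\tau)\le\prod_i2^{(e_i+h_i)/2}(\sqrt2\,r_i)^{c_i}
\le\prod_i2^{r_i/2}r_i^{2\deg i}.
\]
So the lists with a cheapest derivation of type $\tau$ contribute at most
$\prod_ir_i^{-5}$ to the sum in \eqref{eq.density}. There are at most $4^t$
ordered rooted trees on $t$ vertices, and $r-1$ labels $(e,h)$ with $e+h+2=r$.
As $\sum_{r\ge2}r^{-4}<1/8$, the whole sum is at most
\[
\sum_{t\ge1}4^t\Bigl(\sum_{r\ge2}(r-1)r^{-5}\Bigr)^t
\le\sum_{t\ge1}2^{-t}=1.\qedhere
\]
\end{proof}
This completes the proof of the theorem.
\end{proof}

A sublist of $X$ can be marked with $|X|$ bits, so
$\Esub(X)\le\Emax(X)+|X|+O(1)$. Together with \eqref{eq.onevertex} and
Claim~\ref{claim.below}, this gives:

\begin{corollary}\label{cor.repair}
Up to $O(\log\|X\|)$ additive terms,
$\Emax(X)\le\Delta(X)\le\Emax(X)+|X|/2$. By Corollary~\ref{cor.half}, no metric
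satisfying \eqref{eq.density} admits such an upper bound with a smaller
coefficient of $|X|$.
\end{corollary}

\section{Optimality}\label{sect.optimality}

We construct two admissible metrics whose small values cannot be combined in a
third. The following lemma turns families with slowly growing powers into
metrics. We write $\F^{\otimes t}$ for the product of $t$ copies of $\F$.

\begin{lemma}\label{lem.build}
Let $(\F_\ell,a_\ell)_{\ell\ge2}$ be a computable sequence, where $\F_\ell$ is a
finite family of nonempty lists of strings of length $\ell^2+\ell$, and
$a_\ell\ge2^{\ell^2}$ is an integer. Suppose that
$\#\F_\ell^{\otimes t}\le2^{ta_\ell}$ for all $\ell$ and all $t\ge1$. Then there
is a computable admissible metric $D$ with $D(X)\le a_\ell+\ell+1$ for all
$X\in\F_\ell$.
\end{lemma}
\begin{proof}
We use two sorts of {\em generators}. A member of $\F_\ell$ is a generator of
kind $\ell$, with price $a_\ell+\ell+1$. The list $x^j$, $j\ge1$, is the only
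generator of kind $(x,j)$, with price $2|x|+3\lceil\log(j+1)\rceil+3$. Let
$D_0(W)$ be the least total price of a sequence of generators whose product
contains the nonempty list $W$. Writing $W$ as a sum of constant lists shows
that $D_0(W)=O(\|W\|)$. The finitely many generators below a given price can be
listed effectively, so $D_0$ is computable. Let $D(W)=0$ for constant $W$, and
$D(W)=D_0(W)$ otherwise.

For density, fix a sequence of kinds. The families $\F_\ell$ use pairwise
disjoint sets of strings, and multiplying a family by $x^j$ increases its size
by a factor at most $j+1$. So the number of lists obtainable with these kinds is
at most a product with one factor $2^{a_\ell}$ for each occurrence of kind
$\ell$, and one factor $j+1$ for each occurrence of kind $(x,j)$. Therefore
$\sum_W2^{-D_0(W)}\le\sum_{t\ge1}\theta^t\le1$, where
\[
\theta=\sum_{\ell\ge2}2^{-\ell-1}+\sum_x\sum_{j\ge1}2^{-2|x|-3}(j+1)^{-2}
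\le\tfrac12 .
\]

Concatenating sequences of generators gives $D_0(XY)\le D_0(XZ)+D_0(ZY)$. This
proves the triangle inequality for $D$ unless $XZ$ or $ZY$ is constant. If both
are, then so is $XY$. By symmetry, it remains to treat the case that $XZ$
consists of copies of $x$ and $ZY$ is nonconstant. Then $XY$ differs from $ZY$
only in the multiplicity of $x$, by at most $m=|XYZ|$.

Take a cheapest sequence for $ZY$. Delete all generators of kinds $(x,j)$, and
let $J$ be their total number of elements. The product of the remaining
generators contains a list $W$ that differs from $ZY$ only in the multiplicity
of $x$, by at most $J$. Put $j'=|W(x)-(XY)(x)|\le J+m$, and append the generator
$x^{j'}$ if $j'>0$. The new product contains $XY$.

If $J>0$, the total price has grown by at most $3\lceil\log(m+1)\rceil$. If
$J=0$, then $x$ occurs in a generator of some kind $\ell$ in the sequence, since
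$x\in ZY$. In that case
\[
|x|=\ell^2+\ell\le2\log a_\ell\le2\log D_0(ZY)=O(\log\|ZY\|),
\]
so the appended generator has price $O(\log\|XYZ\|)$. In both cases
$D(XY)\le D(ZY)+O(\log\|XYZ\|)$.
\end{proof}

\begin{theorem}\label{theo.lower}
There are computable admissible metrics $D_1,D_2$ with the following property.
Let $d$ be any distance that satisfies \eqref{eq.density}, and that satisfies
\eqref{eq.triangle} up to $O(\|XYZ\|^{1-\varepsilon})$ for some
$\varepsilon>0$. Then for some $i\in\{1,2\}$ and infinitely many $n$ there is a
list $B$ with
\[
\|B\|=n^{1+o(1)},\qquad D_i(B)\le(1+o(1))\,n,\qquad
d(B)\ge\bigl(\tfrac32-o(1)\bigr)\,n .
\]
In particular, for no $c<3/2$ does
$d(X)\le c\,D_i(X)+O(\|X\|^{1-\varepsilon})$ hold for both $i$ and all $X$.
\end{theorem}
\begin{proof}
For $\ell\ge2$ put $q=2^{\ell^2}$ and $n=\ell q$. Among the strings of length
$\ell^2+\ell$, choose computably three disjoint sets $S,U_1,U_2$ of sizes
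$n,q,q$. This is possible since $\ell+2\le2^\ell$. We regard sets as lists
without repetitions. For $i=1,2$ let $\F_{i,\ell}$ consist of the lists $SA_i$,
where $A_i$ is any list of strings from $U_i$ with all multiplicities below
$2^\ell$. There are $2^{\ell q}=2^n$ such lists, each of total length
$n^{1+o(1)}$.

Consider the members of $\F_{i,\ell}^{\otimes t}$. By \eqref{eq.run}, the
multiplicity of a string in $S$ takes at most
$\lfloor t/2\rfloor+1\le2^{t-1}$ values. That of a string in $U_i$ takes at most
$t2^\ell\le2^{\ell+t}$ values. Hence
\[
\#\F_{i,\ell}^{\otimes t}\le2^{(t-1)n+(\ell+t)q}=2^{t(n+q)}.
\]
Lemma~\ref{lem.build}, with $a_\ell=n+q$, gives a computable admissible metric
$D_i$ that is at most $n+q+\ell+1=(1+o(1))n$ on $\F_{i,\ell}$.

Fix distinct $x_0,x_1,x_2\in S$. Let $R$ range over the subsets of $S$ that
contain $x_0,x_1$ but not $x_2$, and let $A_1,A_2$ range as above. Set
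\[
X=RA_1,\qquad Y=RA_2,\qquad Z=S-R.
\]
These lists are nonempty, $XZ\in\F_{1,\ell}$, and $ZY\in\F_{2,\ell}$. The
$2^{3n-3}$ lists $XY=RRA_1A_2$ are distinct and nonconstant, and all contain
$x_0$. By \eqref{eq.density}, one of them has $d(XY)\ge3n-3$. Since
$\|XYZ\|^{1-\varepsilon}=o(n)$, the triangle inequality yields
\[
d(XZ)+d(ZY)\ge3n-o(n).
\]
So one of the two terms is at least $\frac32n-o(n)$. The same $i$ serves for
infinitely many $\ell$.
\end{proof}

The lists just used have many repeated elements. The absence of a least metric
does not depend on testing it on such lists.

\begin{theorem}\label{theo.sets}
Theorem~\ref{theo.lower} holds with $B$ required to have no repeated elements,
if $3/2$ is replaced by $\log9/\log6>1.22$ and $D_1,D_2$ are chosen differently.
\end{theorem}
\begin{proof}
Let $q=2^{\ell^2}$, and take disjoint sets $U_1,U_2$ of $q$ strings of length
$\ell^2+\ell$. Let $\F_{i,\ell}$ consist of the sets between $U_i$ and
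$U_1\cup U_2$. Then
\[
\#\F_{i,\ell}^{\otimes t}\le\bigl((\lfloor t/2\rfloor+1)(t+1)\bigr)^q
\le6^{tq/2}.
\]
The last inequality holds for $t=1,2$, and raising $t$ by 2 multiplies the
expression in parentheses by at most 4. Apply Lemma~\ref{lem.build} with
$a_\ell=n=\lceil\frac q2\log6\rceil$ to get $D_1,D_2$.

Every list $W$ over $U_1\cup U_2$ with multiplicities in $\{0,1,2\}$ has the form
$B_1+B_2-2Z$ with $B_i\in\F_{i,\ell}$ and $Z\le B_1$, $Z\le B_2$. Fix distinct
$x_0,x_1,x_2\in U_1$, and require $W(x_0)=W(x_1)=2$ and $W(x_2)=0$. Then $Z$
contains $x_2$, and both $B_1-Z$ and $B_2-Z$ contain $x_0$. Among these
$3^{2q-3}$ nonconstant lists $W$, one has $d(W)\ge(2q-3)\log3$. By the triangle
inequality, one of the corresponding $B_i$ has
$d(B_i)\ge q\log3-o(q)=(\log9/\log6-o(1))\,n$.
\end{proof}

We do not know the optimal constant in this restricted comparison.

\begin{rem}
A metric in the sense of Definition~\ref{def.metric} need not be monotone under
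passing to sublists, even approximately; compare Lemma III.2 in the arXiv
version of \cite{CV15}. With $m=2^n$, we have $\Delta(S_n)\le m/2+O(\log m)$ by
Corollary~\ref{cor.repair}. But by \eqref{eq.density} some sublist $A$ of $S_n$
has $\Delta(A)\ge m-2$. The same count shows that every monotone distance
satisfying \eqref{eq.density} is at least $m-2$ on $S_n$. So no monotone metric
can replace $\Delta$ in Theorem~\ref{theo.upper}, for any factor below 2.
\end{rem}

\section{Appendix: Kolmogorov Complexity Theory}\label{sect.kolm}

The following standard facts can be found in \cite{LiVi08}. Lists and tuples are
encoded as strings in a computable way, and $K(X)=O(\|X\|)$. The function
$K(u|y)$ is upper semicomputable. It satisfies the Kraft inequality
$\sum_u2^{-K(u|y)}\le1$ for every $y$. Hence at most $2^h$ objects $u$ have
$K(u|y)\le h$, and among any $M$ objects one has $K(u|y)\ge\log M$.

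Conversely, suppose that a fixed algorithm, given $y$ and positive integers
$b,N$, enumerates a set with at most $M\ge2$ members. Describing a member $u$ by
its position in the enumeration gives
\[
K(u|y)\le\log M+O(\log\log M+\log b+\log N+1).
\]

\end{document}
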